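\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\O{\Omega}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\square$}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf THE ORACLE COMPLEXITY OF PROJECTING ONTO\\ A MINKOWSKI SUM OF MANY CONVEX SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} In this paper, we determine how the cost of projecting onto a Minkowski sum of a given diameter $D$ depends on the number $p$ of summands. Each summand is a compact convex set, accessible through projections and support points. It is shown that, in high dimension, the optimal deterministic algorithm uses
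$$\Theta\Big(p\,\min\Big\{\frac{D^2}{\epsilon},\ \frac{D\ln p}{\sqrt\epsilon}\Big\}\Big)$$
queries to reach accuracy $\epsilon$ in the squared distance. If the queries are made $b$ at a time, then $\ln p$ is replaced by $\sqrt b+\ln p$. In particular, no deterministic algorithm improves on Gilbert's algorithm uniformly in $p$. The factor $\sqrt p$ paid by smoothing algorithms is unavoidable when all sets are queried simultaneously, whereas a cyclic sweep with slowly fading memory reduces it to $\ln p$. The proof that this logarithm is necessary rests on the boundedness of the maximal Hilbert transform.

\section{Introduction}

Let $\O_1,\ldots,\O_p$ be nonempty compact convex subsets of $\R^n$, and let
$$Q:=\O_1+\cdots+\O_p=\{x_1+\cdots+x_p:\ x_i\in\O_i\}$$
be their {\em Minkowski sum}. Assuming only that $\diam Q\le D$, we study the {\em minimum norm problem}
\begin{equation}\label{prob}
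d(0;Q)=\min\{\|x\|:\ x\in Q\}.
\end{equation}
Its solution is denoted by $x^*$. A point $x\in Q$ is an {\em $\epsilon$-solution} if $\|x\|^2-\|x^*\|^2\le\epsilon$. An algorithm learns about the sets through {\em queries} $(i,q)$. The answer to a query consists of the projection $P_{\O_i}(q)$ and one support point, that is, one maximizer of $\la q,\cdot\ra$ over $\O_i$. We count $p$ queries as one {\em sweep}.

Gilbert's algorithm \cite{G} uses support points only and finds an $\epsilon$-solution in $O(D^2/\epsilon)$ sweeps, however many summands there are. This order is optimal when support points are the only information \cite{J,Lan}; see \cite{GL} for recent lower bounds in that model. Qin and An \cite{QA} used projections onto the summands to improve the dependence on $\epsilon$ to $\epsilon^{-1/2}\ln(1/\epsilon)$. The constant of their NESMINO algorithm, however, depends on the decomposition of $Q$. In terms of $D$, their bound is $\sqrt p\,D/\sqrt\epsilon$ sweeps, up to a logarithm.

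The other accelerated deterministic bounds known to us pay at least the same factor. The gradient of $\|x_1+\cdots+x_p\|^2$ has Lipschitz constant $2p$, so $\sqrt p$ appears for accelerated projected gradient methods \cite{T} and for the accelerated cyclic method of Lin, Song and Diakonikolas \cite{LSD}. The block descent method of Won, Xu and Lange \cite{WXL} converges linearly under strong convexity or an error bound, which we do not assume. Woodworth and Srebro \cite{WS} found the complexity of minimizing finite sums with proximal oracles, such as the dual of \eqref{prob}, in terms of the size of the individual terms. Their parameter corresponds to $p\max_i\diam\O_i$, which equals $\sqrt p\,\diam Q$ for mutually orthogonal sets of equal size. In contrast, the randomized method of Fercoq and Richt\'arik \cite{FR} needs only $O(D/\sqrt\epsilon)$ sweeps; see Example \ref{exrand}.

This comparison raises two questions.

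\smallskip
Question 1: Can a deterministic algorithm use projections to beat Gilbert's bound uniformly in $p$?

Question 2: What is the smallest dependence on $p$ with which a deterministic algorithm can attain the rate $1/\sqrt\epsilon$, and does it matter whether the sets are queried simultaneously or in turn?

\smallskip
To answer both, we let an algorithm work in {\em rounds} of at most $b$ queries. The queries of a round are arbitrary functions of the answers from earlier rounds, and no linear span condition is imposed. Let $\mathcal R(p,b,D,\epsilon)$ be the least number of rounds in which some deterministic algorithm finds an $\epsilon$-solution, in every dimension, for every instance with $\diam Q\le D$ and every choice of support points. We prove that, up to absolute constants,
\begin{equation}\label{main}
\mathcal R(p,b,D,\epsilon)\ \asymp\ \frac pb\,\min\Big\{\frac{D^2}{\epsilon},\ \big(\sqrt b+\ln p\big)\frac{D}{\sqrt\epsilon}\Big\}
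\end{equation}
for all $p\ge2$ and $1\le b\le p$, provided that $\epsilon/D^2$ is below an absolute constant. Thus the answer to Question 1 is negative. The answer to Question 2 is $\sqrt p$ for simultaneous queries and $\ln p$ for sequential ones.

Our lower bounds start from the resisting oracle of \cite{WS}, in which each link of a hidden chain is withheld from the terms currently being queried. The new ingredient is a way of distributing the links that makes the diameter of the sum small through cancellation. Our algorithm follows a triangular sweep by a linear correction. This pattern goes back to the Gaussian back substitution of He, Tao and Yuan \cite{HTY} and also underlies frugal resolvent splitting \cite{BB,BCN}. What we add is a fractional kernel and its analysis in terms of $\diam Q$.

Section 2 collects the tools we need. Section 3 recalls Gilbert's bound and a fast gradient scheme. Section 4 proves the lower bounds and answers Question 1. Section 5 presents the algorithm, which also handles the affine images considered in \cite{QA}, and completes the proof of \eqref{main}. Examples are given in Section 6.

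\section{Tools of Convex and Harmonic Analysis}

We write $\sigma_\O(q)=\max_{x\in\O}\la q,x\ra$, and $S_\O(q)$ for the set of maximizers. For a positive semidefinite matrix $G$ we put $\|x\|_G^2=\la x,Gx\ra$. A $p\times p$ matrix acts on $(\R^n)^p$ by $(Gx)_i=\sum_jG_{ij}x_j$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The first lemma describes what the diameter of a sum says about its summands. Part (ii) is the little Grothendieck inequality, and we recall the proof from \cite{N}.

\begin{Lemma}\label{groth}
Let $Q_1,\ldots,Q_p$ be nonempty compact sets whose sum has diameter at most $D$. Then:\\
{\rm (i)} $\sum_i(\diam Q_i)^2\le D^2$.\\
{\rm (ii)} If $h_i\in Q_i-Q_i$ for all $i$ and $G$ is positive semidefinite, then $\|h\|_G^2\le\frac\pi2D^2\max_iG_{ii}$.
\end{Lemma}
{\bf Proof.} The sets $Q_i-Q_i$ are symmetric, so $\|\sum_i\xi_ih_i\|\le D$ for all $h_i\in Q_i-Q_i$ and all signs $\xi_i$. Averaging the square over independent signs gives (i).

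For (ii), after scaling $G$ and increasing its diagonal we may assume that $G_{ii}=1$ for all $i$. Let $\xi$ be the sign vector of a centered Gaussian vector with covariance $G$. Then $\mathbb E\xi_i\xi_j=\frac2\pi\arcsin G_{ij}$. The matrix $(\arcsin G_{ij}-G_{ij})$ is positive semidefinite, by the Taylor expansion of $\arcsin$ and the Schur product theorem. Hence $D^2\ge\mathbb E\|\sum_i\xi_ih_i\|^2\ge\frac2\pi\|h\|_G^2$. \h

\medskip
We also use the classical $\ell^2$ bounds for the discrete Hardy--Littlewood maximal function and the discrete maximal Hilbert transform.

\begin{Theorem}\label{hilb}{\rm (See \cite{HMW})}
For $u\in\ell^2(\Z)$, define
$$\mathcal Mu(t)=\sup_{r\ge0}\frac1{2r+1}\sum_{|j|\le r}|u_{t+j}|,\qquad
\mathcal Hu(t)=\sup_{r\ge1}\Big|\sum_{0<|j|\le r}\frac{u_{t+j}}j\Big|.$$
Then $\|\mathcal Mu\|_2+\|\mathcal Hu\|_2\le C\|u\|_2$.
\end{Theorem}

\section{The Gilbert Algorithm and a Fast Gradient Scheme}

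Gilbert's algorithm moves from $z_k\in Q$ to the point of least norm on the segment joining $z_k$ to a point of $S_Q(-z_k)=\sum_iS_{\O_i}(-z_k)$. An iteration takes $p$ queries, which can be made simultaneously. This is the Frank--Wolfe method with line search, so \cite[Theorem 1]{J} gives
\begin{equation}\label{gilb}
\|z_k\|^2-\|x^*\|^2\le\frac{4D^2}{k+2}\qquad(k\ge1).
\end{equation}

Now let $\phi:\R^n\to\R$ be convex with an $L$-Lipschitz gradient. Problem \eqref{prob} corresponds to $\phi=\|\cdot\|^2$ and $L=2$. Starting from $z_0=s_0\in Q$, put $\theta_k=2/(k+1)$ and
\begin{equation}\label{fg}
g_k=\frac{k}{32L}\nabla\phi\big((1-\theta_k)z_{k-1}+\theta_ks_{k-1}\big),\qquad
z_k=(1-\theta_k)z_{k-1}+\theta_ks_k.
\end{equation}
The choice $s_k=P_Q(s_{k-1}-g_k)$ gives a standard accelerated method \cite{T}. Since $P_Q$ is not available, we record the usual estimate for arbitrary points $s_k\in Q$.

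\begin{Lemma}\label{acc}
For every $K\ge1$ and $\bar s\in Q$, we have $z_K\in Q$ and
$$\phi(z_K)-\phi(\bar s)\le\frac{64L}{K(K+1)}\sum_{k=1}^K\Big(\la g_k,s_k-\bar s\ra+\frac1{32}\|s_k-s_{k-1}\|^2\Big).$$
\end{Lemma}
{\bf Proof.} Feasibility follows from the convexity of $Q$. Let $\tilde z_k$ be the point at which the gradient is taken in \eqref{fg}, so that $z_k-\tilde z_k=\theta_k(s_k-s_{k-1})$. Smoothness and convexity at $\tilde z_k$ give
$$\phi(z_k)-\phi(\bar s)\le(1-\theta_k)\big(\phi(z_{k-1})-\phi(\bar s)\big)+\theta_k\la\nabla\phi(\tilde z_k),s_k-\bar s\ra+\frac{L\theta_k^2}2\|s_k-s_{k-1}\|^2.$$
Multiply by $k(k+1)/(64L)$ and sum over $k$. \h

\section{Lower Bounds for Minimum Norm Problems}

A {\em chain} of length $N$ consists of the following data:
\begin{itemize}
\item a number $\tau>0$ and orthonormal vectors $e_0,\ldots,e_N$;
\item weights $w_k(i)$, for $1\le k\le N+1$ and $1\le i\le p$, with $\sum_iw_k(i)=1$ for each $k$;
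\item sets of {\em cuts} $\mathcal C_i\subset\{1,\ldots,N\}$ such that $w_s(i)=0$ for all $s\in\mathcal C_i$.
\end{itemize}
Put $v_0=\tau e_0$, $v_k=e_k$ for $1\le k\le N$, and $v_{N+1}=0$. For $0\le s\le N+1$, define
$$x_i(s)=\frac{v_0}p+\sum_{k=1}^sw_k(i)(v_k-v_{k-1}),\qquad
\O_i^s=\co\big\{x_i(t):\ t\in\mathcal C_i\cup\{0,N+1\},\ t\le s\big\}.$$
A chain gives two instances, $\O_i=\O_i^{N+1}$ and $\O_i'=\O_i^N$, with sums $Q\supset Q'$.

\begin{Lemma}\label{chain}
Every chain has the following properties:\\
{\rm (i)} $0\in Q$ and $d(0;Q')^2\ge1/(N+\tau^{-2})$.\\
{\rm (ii)} If $s\in\mathcal C_i$ and $q$ is orthogonal to $e_s,\ldots,e_N$, then
$$P_{\O_i^s}(q)=P_{\O_i}(q)=P_{\O_i'}(q)\quad\mbox{and}\quad S_{\O_i^s}(q)\subset S_{\O_i}(q)\cap S_{\O_i'}(q).$$
\end{Lemma}
{\bf Proof.} (i) We have $\sum_ix_i(N+1)=v_{N+1}=0$. The vector $\zeta=\tau^{-1}e_0+e_1+\cdots+e_N$ satisfies $\la\zeta,v_k\ra=1$ for $k\le N$. Hence $\la\zeta,\cdot\ra=1$ on $Q'$, and $\|\zeta\|^2=N+\tau^{-2}$.

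(ii) Let $\Pi$ be the orthogonal projection onto $\{e_s,\ldots,e_N\}^\perp$. Since $w_s(i)=0$, we have $\Pi x_i(t)=x_i(\min\{t,s\})$. Thus $\Pi\O_i\subset\O_i^s\subset\O_i'\subset\O_i$. Both assertions follow, because $\|\Pi x-q\|\le\|x-q\|$ and $\la q,\Pi x\ra=\la q,x\ra$ for all $x$. \h

\medskip
We say that a chain {\em fools} an algorithm if the queries of the algorithm can be given answers that are correct for both instances. The {\em spread} of a chain is
$$\diam Q\cdot\sqrt{N+\tau^{-2}},$$
an upper bound for $\diam Q/d(0;Q')$. Our aim is to fool a given algorithm with a chain of small spread.

In the first construction, the weight of a set drops to zero along a logarithmic profile whenever that set is queried. The increments of this profile form a Hilbert kernel divided by $\ln p$.

\begin{Proposition}\label{seq}
Let $p\ge2$, $N\ge1$ and $K=1+N/p$. Every deterministic algorithm that makes $N$ queries in $\R^{2N+1}$ is fooled by a chain of length $N$ with $\tau=p^{-1/2}$ and spread at most
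$$C\Big(\sqrt K+\frac K{\ln p}\Big).$$
\end{Proposition}
{\bf Proof.} {\em Step 1: the construction.} Let $m=\lfloor p/2\rfloor$. Put $\kappa(\ell)=\frac1{\ell(\ell+1)}$ for $1\le\ell\le m$ and $\kappa(\ell)=0$ for $\ell>m$. By an {\em interval} we mean a set of integers $I=(a,a']$ with $1\le|I|\le m$ that meets $\{1,\ldots,N+1\}$. Write $\kappa_I=\kappa(|I|)$. For $1\le k\le N+1$,
$$\sum_{I\ni k}\kappa_I=\sum_{\ell=1}^m\frac1{\ell+1}=:\Lambda\ge\frac12\ln(m+1)\ge\frac14\ln p.$$
Denote the $t$th query by $(i_t,q_t)$. Let $J_I=\{i_t:\ t\in I,\ 1\le t\le N\}$, so that $|J_I|\le|I|\le p/2$. Let $\nu_I$ be the uniform probability vector on $\{1,\ldots,p\}\setminus J_I$. Define
$$w_k=\frac1\Lambda\sum_{I\ni k}\kappa_I\nu_I,\qquad\mathcal C_i=\{t:\ i_t=i\}.$$
Then $\sum_iw_k(i)=1$ and $w_t(i_t)=0$, as required.

These definitions involve future queries, but the answers do not. Indeed, an interval that contains some $k\le t$ either ends before $t$, or contains $t$ and then has $\nu_I(i_t)=0$. Hence $\O_{i_t}^t$ is determined by $i_1,\ldots,i_t$ and $e_0,\ldots,e_{t-1}$. Starting from any unit vector $e_0$, we answer the $t$th query according to $\O_{i_t}^t$. We then choose a unit vector $e_t$ orthogonal to $e_0,\ldots,e_{t-1},q_1,\ldots,q_t$. By Lemma \ref{chain}(ii), the resulting chain fools the algorithm.

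{\em Step 2: reduction of the diameter estimate.} The set $Q$ is the convex hull of the points $\sum_ix_i(s_i)$ with $s_i\in\mathcal C_i\cup\{0,N+1\}$. Fix such a point and a unit vector $y$. Put $u_k=\la y,v_k\ra$ for $0\le k\le N$, $u_k=u_0$ for $-m<k<0$, and $u_k=0$ otherwise. Since $m\tau^2\le1$,
$$\|u\|_2\le1,\qquad\|u\|_1\le\sqrt{N+p}.$$
For $I=(a,a']$ and $0\le s\le N+1$, let $\Delta_I=u_{a'}-u_a$ and
$$\Delta_I^s=\sum_{k\in I,\ 1\le k\le s}(u_k-u_{k-1})=
\begin{cases}0,&s\le a,\\ u_s-u_a,&s\in I,\\ \Delta_I,&s>a'.\end{cases}$$
In particular, $\Delta_I^0=0$ and $\Delta_I^{N+1}=\Delta_I$. We decompose
$$\nu_I(i)=\frac1p-\frac{\mathbf 1_{J_I}(i)}p+\frac{|J_I|}{p^2}+\eta_I(i),\qquad\eta_I(i)=\frac{|J_I|}p\Big(\nu_I(i)-\frac1p\Big),$$
and note that $|\eta_I(i)|\le1/p$ and $\sum_i|\eta_I(i)|\le2|I|^2/p^2$. Setting $G_j(s)=\sum_{I:\,j\in J_I}\kappa_I\Delta_I^s$, we obtain
\begin{equation}\label{dec}
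\la y,x_i(s)\ra=\frac{u_s}p-\frac{G_i(s)}{p\Lambda}+\frac1{p^2\Lambda}\sum_{j=1}^pG_j(s)+\frac1\Lambda\sum_I\kappa_I\eta_I(i)\Delta_I^s.
\end{equation}

To control the intervals that contain $s$, put $U_0=\tau$, $U_{N+1}=0$ and
$$U_s=\frac1\Lambda\sum_{I=(a,a']\ni s}\kappa_I\big(|u_a|+|u_s|+|u_{a'}|\big)\qquad(1\le s\le N).$$
Then $|u_s|\le U_s$. As a function of $s$, each of the three parts of $U_s$ is an average of translates of $|u|$, so $\sum_{s=1}^NU_s^2\le9$. The sets $\mathcal C_i$ are pairwise disjoint, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{U}
\sum_iU_{s_i}\le p\tau+3\sqrt p=4\sqrt p.
\end{equation}

For $1\le t\le N$, let $F_t$ be the sum of $\kappa_I\Delta_I$ over the intervals $I\ni t$ that contain no earlier element of $\mathcal C_{i_t}$. Compare $G_j(s)$ with $\sum_{t\in\mathcal C_j,\,t\le s}F_t$. They are equal for $s=0$ and for $s=N+1$. For other $s$, an interval not containing $s$ contributes equally to both. An interval $(a,a']\ni s$ contributes a difference of $0$, $\kappa_I(u_s-u_a)$ or $\kappa_I(u_s-u_{a'})$. Therefore
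\begin{equation}\label{G}
|G_j(s)|\le\sum_{t\in\mathcal C_j}|F_t|+\Lambda U_s.
\end{equation}
Also $|\Delta_I^s|\le|u_a|+|u_{a'}|+|u_s|\mathbf 1_I(s)$ and $\kappa_I|I|^2\le1$. We now sum \eqref{dec} over $i$ with $s=s_i$, and use \eqref{G} and \eqref{U}:
\begin{align}
\Big|\Big\la y,\sum_ix_i(s_i)\Big\ra\Big|
&\le\frac4p\sum_iU_{s_i}+\frac2{p\Lambda}\sum_{t=1}^N|F_t|+\frac2{p^2\Lambda}\sum_{I=(a,a']}\big(|u_a|+|u_{a'}|\big)\notag\\
&\le\frac{16}{\sqrt p}+\frac2{p\Lambda}\Big(\sum_{t=1}^N|F_t|+\sqrt{N+p}\Big).\label{red}
\end{align}
In the last line we used that each integer occurs at most $m$ times as $a$ and at most $m$ times as $a'$.

{\em Step 3: the Hilbert transform.} Fix $t$. Let $r=\min\{t-t',m\}$, where $t'$ is the element of $\mathcal C_{i_t}$ preceding $t$, and let $r=m$ if there is none. The intervals in $F_t$ are of the form $(t-l,t+j]$ with $1\le l\le r$ and $j\ge0$. Put $f(j)=\sum_{\ell\ge j}\kappa(\ell)=\big(\frac1j-\frac1{m+1}\big)_+$. Then
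$$F_t=\sum_{l=1}^r\sum_{j\ge0}\kappa(l+j)(u_{t+j}-u_{t-l})=\sum_{j\ge0}\big(f(j+1)-f(j+r+1)\big)u_{t+j}-\sum_{l=1}^rf(l)u_{t-l}.$$
Write this as
$$F_t=\sum_{0<|j|\le r}\frac{u_{t+j}}j+\sum_{j\in\Z}\rho_ju_{t+j}.$$
Since $r\le m$, we have $|\rho_0|\le1$, $\rho_j=0$ for $j<-r$, and
$$|\rho_j|\le\frac1r\ \ (-r\le j<0),\qquad|\rho_j|\le\frac1{j^2}+\frac2r\ \ (0<j\le r),\qquad|\rho_j|\le\frac r{j^2}\ \ (j>r).$$
Thus $|\rho_j|\le\frac2{1+j^2}+\frac{4r}{r^2+j^2}$ for all $j$. This majorant is even and decreasing in $|j|$, so it is a nonnegative combination of indicators of centered intervals. Its sum is bounded independently of $r$. It follows that $|F_t|\le\mathcal Hu(t)+C\mathcal Mu(t)$, and Theorem \ref{hilb} gives $\sum_{t=1}^N|F_t|\le C\sqrt N$. By \eqref{red},
$$\diam Q\le C\Big(\frac1{\sqrt p}+\frac{\sqrt{N+p}}{p\ln p}\Big).$$
Multiplying by $\sqrt{N+p}=\sqrt{Kp}$ completes the proof. \h

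\medskip
The second construction exploits the fact that all queries of a round are fixed before any of them is answered. The cancellation now comes from random signs.

\begin{Proposition}\label{par}
Let $2\le b\le p$ be even integers, $R\ge1$ and $K=1+Rb/p$. Every deterministic algorithm that makes $R$ rounds of at most $b$ queries in $\R^{(b+2)R+1}$ is fooled by a chain of length $N=2R$ with $\tau=\sqrt{b/p}$ and spread at most
$$C\Big(\sqrt K+\frac K{\sqrt b}\Big).$$
The same holds, in a larger dimension, if each round has any fixed number of queries addressed to at most $b$ distinct sets.
\end{Proposition}
{\bf Proof.} All choices below, except for the signs, are made by fixed rules. In round $r$, take a set $J_r$ of exactly $b$ indices containing those queried, and split it into pairs. Let $\xi_r\in\R^p$ vanish outside $J_r$ and equal $(1,-1)$ or $(-1,1)$ on each pair, independently and with equal probabilities. Put
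$$w_{2r-1}(i)=\frac{1+\xi_r(i)}p,\qquad w_{2r}(i)=\frac{1-\xi_r(i)}p,\qquad w_{N+1}(i)=\frac1p.$$
Choose $e_{2r-1}$ and $e_{2r}$ orthogonal to the earlier vectors $e_k$ and to all query points of rounds $1,\ldots,r$. For each $i\in J_r$, exactly one $s\in\{2r-1,2r\}$ has $w_s(i)=0$. Add this $s$ to $\mathcal C_i$, and answer the queries with index $i$ according to $\O_i^s$. By Lemma \ref{chain}(ii), every outcome of the signs gives a chain that fools the algorithm. We show that some outcome has small spread.

Fix a unit vector $(y_0,\ldots,y_N)\in\R^{N+1}$, and let $y=\sum_ky_ke_k$ and $u_k=\la y,v_k\ra$. The numbers $u_k$ are not random, and they satisfy $|u_0|\le\tau$ and $\sum_ku_k^2\le1$. Define
$$\alpha_r=2u_{2r-1}-u_{2r-2}-u_{2r},\qquad Y_i(r)=\sum_{l=1}^r\alpha_l\xi_l(i).$$
Then $\sum_r\alpha_r^2\le8$ and
$$p\la y,x_i(2r)\ra=u_{2r}+Y_i(r),\qquad p\la y,x_i(N+1)\ra=Y_i(R).$$
Moreover, $x_i(2r-1)=x_i(2r-2)$ when $2r-1\in\mathcal C_i$. Hence
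$$p\,\sigma_{\O_i}(y)\le\gamma_i+\max_{0\le r\le R}Y_i(r),\quad\mbox{where }\ \gamma_i^2=u_0^2+\sum_{r:\,i\in J_r}(u_{2r-2}^2+u_{2r}^2).$$
We have $\sum_i\gamma_i^2\le3b$ and $\sum_iY_i(R)=0$. With $Z_i(r)=\max_{0\le l\le r}Y_i(l)-Y_i(r)$, it follows that
\begin{equation}\label{sig}
p\,\sigma_Q(y)\le\sqrt{3pb}+\sum_iZ_i(R).
\end{equation}

Now $Z_i(0)=0$ and $Z_i(r)=(Z_i(r-1)-\alpha_r\xi_r(i))_+$. The function $\psi(z)=\sqrt{z^2+\tau^2}$ satisfies $\psi(z_+)\le\psi(z)$ and $\psi''\le1/\tau$. Taylor's formula gives
$$\psi(Z_i(r))\le\psi(Z_i(r-1))-\alpha_r\xi_r(i)\psi'(Z_i(r-1))+\frac{\alpha_r^2\xi_r(i)^2}{2\tau}.$$
Summing over $i$ and $r$, we find
$$\sum_iZ_i(R)\le p\tau+\frac{4b}\tau+\Xi=5\sqrt{pb}+\Xi,\qquad\Xi:=-\sum_{r,i}\alpha_r\xi_r(i)\psi'(Z_i(r-1)).$$
Reveal the signs one pair at a time. The pairs of round $r$ and the numbers $\psi'(Z_i(r-1))\in[0,1]$ are determined by earlier rounds. So $\Xi$ is a sum of martingale differences, and the $b/2$ differences of round $r$ are bounded by $|\alpha_r|$. The Azuma--Hoeffding inequality gives $\mathbb P(\Xi>t)\le e^{-t^2/(8b)}$. By \eqref{sig}, the estimate
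$$p\,\sigma_Q(y)\le7\sqrt{pb}+4\sqrt{b(N+1)}$$
fails with probability at most $e^{-2(N+1)}$.

The unit sphere of $\R^{N+1}$ has a $\frac12$-net with at most $5^{N+1}<e^{2(N+1)}$ points. For some outcome the estimate therefore holds on the whole net. Since $Q$ lies in the span of $e_0,\ldots,e_N$, this outcome has
$$\diam Q\le\frac4p\Big(7\sqrt{pb}+4\sqrt{b(N+1)}\Big).$$
The claim follows from $N+1\le N+\tau^{-2}\le2Kp/b$. \h

\begin{Theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $p\ge2$, $1\le b\le p$ and $0<\epsilon\le cD^2$. Suppose that a deterministic algorithm with $R$ rounds of at most $b$ queries outputs a number within $\epsilon$ of $\|x^*\|^2$ whenever $\diam Q\le D$. Then
$$R\ge c\,\frac pb\,\min\Big\{\frac{D^2}\epsilon,\ \big(\sqrt b+\ln p\big)\frac D{\sqrt\epsilon}\Big\}.$$
Only instances of dimension $O(Rb)$ are needed.
\end{Theorem}
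{\bf Proof.} Clearly $R\ge1$. Put $K=1+Rb/p$. Suppose that, for some fixed $N$, $\tau$ and $\Gamma$, every algorithm with these resources is fooled by a chain of spread at most $\Gamma$. Rescaling the space preserves $D^2/\epsilon$, so we may assume $D=\Gamma/\sqrt{N+\tau^{-2}}$. Both instances of the fooling chain then have diameter at most $D$. Their squared distances differ by at least $D^2/\Gamma^2$, and the algorithm gives the same output on both. Hence $D/\sqrt{2\epsilon}\le\Gamma$.

Proposition \ref{seq} applies with $N=Rb$, after adding dummy queries if necessary. Proposition \ref{par} applies with $p'=2\lfloor p/2\rfloor$ and $b'=\min\{p',2\lceil b/2\rceil\}$, where we take $\O_p=\{0\}$ if $p$ is odd. Since $p'\ge2p/3$ and $2b/3\le b'\le2b$, the two propositions give
$$\frac D{\sqrt\epsilon}\le C\Big(\sqrt K+\frac K{\max\{\ln p,\sqrt b\}}\Big).$$
Thus $K$ is at least a constant times the minimum in the statement. If $\epsilon/D^2$ is small enough, this forces $K\ge2$, and then $Rb/p\ge K/2$. \h

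\medskip
An $\epsilon$-solution $x$ provides the estimate $\|x\|^2$. Taking $b=1$, we obtain the answer to Question 1.

\begin{Corollary}
If $\epsilon\le cD^2$ and $\ln p\ge D/\sqrt\epsilon$, then every deterministic algorithm needs at least $cD^2/\epsilon$ sweeps in the worst case. Hence, up to a constant factor, Gilbert's bound \eqref{gilb} is the best deterministic bound that is independent of $p$, even when projections are available.
\end{Corollary}

\begin{Remark}{\rm
The lower bounds do not depend on the origin being close to $Q$. Translating $\O_1$ by a distance $d$ along a new coordinate axis adds $d^2$ to all squared norms on $Q$ and reveals nothing to the algorithm. The criterion $\|x\|-\|x^*\|\le\eta$ of \cite{QA} corresponds to $\epsilon=\eta(2\|x^*\|+\eta)$.}
\end{Remark}

\section{Fading Memory Algorithm for Minimum Norm Problems}

In this section we allow affine images, as in \cite{QA}. Let $\O_i\subset\R^{m_i}$ be nonempty, compact and convex, and let $T_i(\omega)=A_i\omega+a_i$ with $A_i\ne0$. Put
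$$Q=\sum_{i=1}^pT_i(\O_i),\qquad E^2=\sum_{i=1}^p\|A_i\|^2(\diam\O_i)^2,$$
and assume again that $\diam Q\le D$.

In a Gauss--Seidel sweep, each set reacts in full to the changes made by its predecessors. We let it react slightly less to the more distant ones. Define
$$H=\sum_{l=1}^p\frac1l\le1+\ln p,\qquad\delta=\frac1{2H},\qquad\beta_j=\prod_{l=1}^j\Big(1-\frac\delta l\Big)\quad(j\ge0).$$
The $\beta_j$ are the Taylor coefficients of $(1-z)^{\delta-1}$, that is, the Gr\"unwald--Letnikov weights of a fractional integral. Let $B$ be the lower triangular $p\times p$ matrix with $B_{ij}=\beta_{i-j}$ for $i\ge j$. Put $M=B^{-1}$ and $W=\frac12(M+M^\top)$.

\begin{Proposition}\label{kernel}
These matrices have the following properties:\\
{\rm (i)} $W$ is positive definite, and $(W^{-1})_{jj}\le4H^2$ for all $j$.\\
{\rm (ii)} For every $r\in(\R^n)^p$, both $\|\sum_i(Mr)_i\|$ and $\|\sum_i(M^\top r)_i\|$ are at most $2\|r\|_W$.
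\end{Proposition}
{\bf Proof.} (i) The matrix $M$ is lower triangular and Toeplitz, and its entries are the absolutely summable Taylor coefficients of $(1-z)^{1-\delta}$. For $\xi\in\R^p$ and $\hat\xi(\theta)=\sum_j\xi_je^{\mathrm ij\theta}$, we thus have
$$\xi^\top W\xi=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)|\hat\xi(\theta)|^2\,d\theta,\qquad\varphi(\theta)=\mathrm{Re}\,(1-e^{\mathrm i\theta})^{1-\delta}.$$
The function $\varphi$ is even. For $0<\theta\le\pi$,
$$\varphi(\theta)=\Big(2\sin\frac\theta2\Big)^{1-\delta}\cos\frac{(1-\delta)(\pi-\theta)}2\ge\Big(\frac\theta\pi\Big)^{1-\delta}\sin\frac{\pi\delta}2\ge\delta\Big(\frac\theta\pi\Big)^{1-\delta}.$$
Hence $\frac1{2\pi}\int_{-\pi}^\pi\varphi^{-1}\le\delta^{-2}=4H^2$. By the Cauchy--Schwarz inequality,
$$\xi_j^2\le\Big(\frac1{2\pi}\int_{-\pi}^\pi|\hat\xi|\Big)^2\le4H^2\,\xi^\top W\xi.$$
So $W$ is positive definite, and $(W^{-1})_{jj}=\max_{\xi\ne0}\xi_j^2/\xi^\top W\xi\le4H^2$.

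(ii) The differences $\beta_{j-1}-\beta_j=\delta\beta_{j-1}/j$ are positive and decreasing. The sequence $(\beta_j-\beta_p)_+$ is therefore convex and vanishes for $j\ge p$. It is a combination of the sequences $(l-j)_+$, $1\le l\le p$, whose coefficients are its second differences and hence nonnegative. Each matrix $\big((l-|i-j|)_+\big)_{i,j}$ is a Gram matrix, because its entries count the blocks of $l$ consecutive integers containing both $i$ and $j$. Also $\beta_p\ge1-\delta H=\frac12$. For $x\in(\R^n)^p$, we conclude that
$$2\la x,Bx\ra\ge\sum_{i,j}\beta_{|i-j|}\la x_i,x_j\ra\ge\frac12\Big\|\sum_ix_i\Big\|^2.$$
It remains to note that $\la x,Bx\ra=\|r\|_W^2$ for both $x=Mr$ and $x=M^\top r$. \h

\medskip
The algorithm uses one sweep in place of the projection onto $Q$ in scheme \eqref{fg}. It does not need to know $D$ or $\epsilon$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
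\begin{tabular}{|l|}
\hline
\multicolumn{1}{|c|}{\bf Fading Memory Algorithm}\\
\hline
{\small INITIALIZE}: $\omega_i^0\in\O_i$, \ $x_i^0=y_i^0=T_i(\omega_i^0)$, \ $z_0=s_0=\sum_ix_i^0$.\\
{\bf For} $k=1,\ldots,K$\\
\qquad Compute $g_k$ by \eqref{fg}.\\
\qquad{\bf For} $i=1,\ldots,p$\\
\qquad\qquad$q_i:=g_k+x_i^{k-1}-y_i^{k-1}+\sum_{j<i}\beta_{i-j}\,(x_j^k-y_j^{k-1})$\\
\qquad\qquad$\omega_i^k:=P_{\O_i}\big(\omega_i^{k-1}-\|A_i\|^{-2}A_i^\top q_i\big)$, \quad$x_i^k:=T_i(\omega_i^k)$\\
\qquad$r^k:=B(x^k-y^{k-1})$, \quad$y^k:=y^{k-1}+Wr^k$, \quad$s_k:=\sum_ix_i^k$\\
\qquad Compute $z_k$ by \eqref{fg}.\\
{\bf Return} $z_K$.\\
\hline
\end{tabular}
\end{center}

\begin{Theorem}\label{upper}
Let $\phi$ be convex with an $L$-Lipschitz gradient. After $K$ iterations, each using one gradient and one projection onto every $\O_i$, the point $z_K\in Q$ satisfies
$$\phi(z_K)-\min_Q\phi\le\frac{32L\,(2\pi H^2D^2+E^2)}{K(K+1)}.$$
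\end{Theorem}
{\bf Proof.} Write a minimizer as $\bar s=\sum_i\bar x_i$, where $\bar x_i=T_i(\bar\omega_i)$ and $\bar\omega_i\in\O_i$. The matrices $\Theta_i=\|A_i\|^2I-A_i^\top A_i$ are positive semidefinite. Define
$$V_k=\frac12\|y^k-\bar x\|_{W^{-1}}^2+\frac12\sum_i\|\omega_i^k-\bar\omega_i\|_{\Theta_i}^2.$$
By Lemma \ref{groth}(ii) and Proposition \ref{kernel}(i),
\begin{equation}\label{V0}
V_0\le\pi H^2D^2+\tfrac12E^2.
\end{equation}

We have $q_i=g_k+r_i^k-A_i(\omega_i^k-\omega_i^{k-1})$. The variational inequality for the projection, multiplied by $\|A_i\|^2$, therefore reads
$$\la g_k+r_i^k,x_i^k-\bar x_i\ra+\la\Theta_i(\omega_i^k-\omega_i^{k-1}),\omega_i^k-\bar\omega_i\ra\le0.$$
Its second term is at least $\frac12\|\omega_i^k-\bar\omega_i\|_{\Theta_i}^2-\frac12\|\omega_i^{k-1}-\bar\omega_i\|_{\Theta_i}^2$. From $x^k=y^{k-1}+Mr^k$ and $y^k=y^{k-1}+Wr^k$, we also get
\begin{align*}
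\la r^k,x^k-\bar x\ra&=\la r^k,y^{k-1}-\bar x\ra+\|r^k\|_W^2\\
&=\tfrac12\|y^k-\bar x\|_{W^{-1}}^2-\tfrac12\|y^{k-1}-\bar x\|_{W^{-1}}^2+\tfrac12\|r^k\|_W^2.
\end{align*}
Summing the variational inequalities over $i$ now gives
\begin{equation}\label{desc}
\la g_k,s_k-\bar s\ra+\tfrac12\|r^k\|_W^2\le V_{k-1}-V_k.
\end{equation}

Put $r^0=0$. For all $k\ge1$ we have $y^{k-1}-x^{k-1}=(W-M)r^{k-1}$, and so
$$x^k-x^{k-1}=Mr^k+\tfrac12(M^\top-M)r^{k-1}.$$
Proposition \ref{kernel}(ii) yields $\|s_k-s_{k-1}\|\le2\|r^k\|_W+2\|r^{k-1}\|_W$. Hence
$$\sum_{k=1}^K\|s_k-s_{k-1}\|^2\le16\sum_{k=1}^K\|r^k\|_W^2.$$
Together with \eqref{desc}, this shows that the sum in Lemma \ref{acc} is at most $V_0$. The theorem follows from \eqref{V0}. \h

\begin{Remark}{\rm
Averaging the points $\omega_i^k$ with the weights used for $z_K$ gives a decomposition of $z_K$ into points of the sets $T_i(\O_i)$. The algorithm stores $O(p)$ vectors. Since $B$ and $W$ are Toeplitz, the sums involving them cost $O(np\ln^2p)$ arithmetic operations per sweep by divide-and-conquer fast convolution.}
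\end{Remark}

We now return to problem \eqref{prob} and answer Question 2.

\begin{Theorem}
There is an absolute constant $c>0$ such that \eqref{main} holds, with absolute implied constants, for all $p\ge2$, $1\le b\le p$ and $0<\epsilon\le cD^2$.
\end{Theorem}
{\bf Proof.} The lower bound follows from Theorem \ref{lower}. For the upper bound, one initial sweep provides a point of every set. An iteration of Gilbert's algorithm takes $\lceil p/b\rceil\le2p/b$ rounds, so \eqref{gilb} gives the first term of the minimum.

For the second term, divide the sets into $\lceil p/b\rceil$ groups of at most $b$ sets. The sum of a group is the image of its Cartesian product under the summation map, whose squared norm is at most $b$. A projection onto this product takes one round. Apply Theorem \ref{upper} to these affine images, with $\phi=\|\cdot\|^2$. By Lemma \ref{groth}(i),
$$E^2\le b\sum_i(\diam\O_i)^2\le bD^2.$$
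The error after $K$ sweeps is thus at most $64\big(2\pi(1+\ln p)^2+b\big)D^2/K^2$. This is at most $\epsilon$ for some $K\le C(\sqrt b+\ln p)D/\sqrt\epsilon$. \h

\section{Illustrative Examples}

The following examples illustrate the worst-case bounds. We report no numerical experiments, and the constants have not been optimized.

\begin{Example}{\rm
Let $p$ be large and $\epsilon=D^2/p$. By \eqref{main} with $b=p$, every deterministic algorithm that queries all the sets simultaneously needs order $p$ sweeps. This includes NESMINO with any schedule of smoothing parameters, and Gilbert's algorithm already attains this order. The algorithm of Section 5 needs $O(\sqrt p\,\ln p)$ sweeps, which is optimal for deterministic algorithms. That order can be kept with batches of size $b$ exactly when $b=O(\ln^2p)$.}
\end{Example}

\begin{Example}\label{exrand}{\rm
Let $F(x)=\|\sum_ix_i\|^2$ on $\O_1\times\cdots\times\O_p$, with minimizer $\bar x$. The method of Fercoq and Richt\'arik with one uniformly random block per step satisfies
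$$\mathbb EF(x^k)-F(\bar x)\le\frac{4p^2}{(k-1+2p)^2}\Big(F(x^0)-F(\bar x)+\sum_i\|x_i^0-\bar x_i\|^2\Big)$$
after $k$ projections \cite[Theorem 3]{FR}. Start it after one step of Gilbert's algorithm. By \eqref{gilb} and Lemma \ref{groth}(i), the bracket is at most $\frac73D^2$. So $O(pD/\sqrt\epsilon)$ queries give expected error $\epsilon$. By Theorem \ref{lower}, every deterministic algorithm, with any adaptive order of queries, is slower in the worst case by a factor of order at least $\min\{\ln p,\,D/\sqrt\epsilon\}$.}
\end{Example}

\begin{Example}{\rm
Let $Q$ be a sum of $p\ge2$ ellipsoids $T_i(\O_i)$, possibly degenerate, where each $\O_i$ is a Euclidean unit ball. Then $\|A_i\|\diam\O_i=\diam T_i(\O_i)$, so $E\le D$ by Lemma \ref{groth}(i). Theorem \ref{upper} gives an $\epsilon$-solution in $O(D\ln p/\sqrt\epsilon)$ sweeps for $\epsilon\le D^2$. Only projections onto unit balls are used, and the bound does not depend on the shapes of the ellipsoids.}
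\end{Example}

\section{Conclusions}

We have determined, up to absolute constants, the deterministic complexity of projecting onto a Minkowski sum as a function of its diameter, the accuracy, the number of summands and the number of simultaneous queries. Acceleration costs a factor $\sqrt p$ when the sets are queried together and a factor $\ln p$ when they are queried in turn. Once this cost exceeds $D/\sqrt\epsilon$, Gilbert's algorithm is optimal. Our lower bounds concern deterministic algorithms and use a dimension proportional to the number of queries, so they do not exclude faster methods in low dimension.

\begin{thebibliography}{99}\small

\bibitem{BB} R. L. Bassett and P. Barkley, Optimal design of resolvent splitting algorithms, arXiv:2407.16159.

\bibitem{BCN} K. Bredies, E. Chenchene and E. Naldi, Graph and distributed extensions of the Douglas--Rachford method, arXiv:2211.04782.

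\bibitem{FR} O. Fercoq and P. Richt\'arik, Accelerated, parallel and proximal coordinate descent, SIAM J. Optim. 25 (2015), 1997--2023; arXiv:1312.5799.

\bibitem{G} E. G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, SIAM J. Control 4 (1966), 61--80.

\bibitem{GL} B. Grimmer and N. Liu, Lower bounds for linear minimization oracle methods optimizing over strongly convex sets, arXiv:2602.22608.

\bibitem{HTY} B. He, M. Tao and X. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, SIAM J. Optim. 22 (2012), 313--340.

\bibitem{HMW} R. Hunt, B. Muckenhoupt and R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, Trans. Amer. Math. Soc. 176 (1973), 227--251.

\bibitem{J} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, Proc. ICML 2013, 427--435.

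\bibitem{Lan} G. Lan, The complexity of large-scale convex programming under a linear optimization oracle, arXiv:1309.5550.

\bibitem{LSD} C. Y. Lin, C. Song and J. Diakonikolas, Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization, arXiv:2303.16279.

\bibitem{N} Yu. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim. Methods Softw. 9 (1998), 141--160.

\bibitem{QA} X. Qin and N. T. An, Smoothing algorithms for computing the projection onto a Minkowski sum of convex sets, arXiv:1801.08285.

\bibitem{T} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

\bibitem{WXL} J.-H. Won, J. Xu and K. Lange, Projection onto Minkowski sums with application to constrained learning, Proc. ICML 2019, PMLR 97, 3642--3651.

\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, Proc. NIPS 2016; arXiv:1605.08003.

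\end{thebibliography}

\end{document}
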